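\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\dd}{\,\mathrm d}

\title{Exact Prophet Inequalities for Randomized Single-Threshold Rules:\\
Several Selections, the I.I.D.\ Prophet Region, and Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $k$ of $n>k$ independent observations with a common known law
on $[0,1]$ are selected by one threshold. Ties are randomized, and the
last observations fill any vacant places. Kleiner found the sharp
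difference between the rewards of a prophet and of the best such rule
when $k=1$. For every $k$ and $n$ we determine the whole set of attainable
pairs of rewards. The sharp difference and the sharp ratio each come from
one scalar equation, and every point of the extremal boundary other than
its endpoints comes from a unique law, which has three atoms. We also
find the sharp horizon-free difference bound for independent observations
with different known laws on $[0,1]$, presented in uniformly random order.
For $k=1$ it is $0.1853\ldots$, against $0.1736\ldots$ for a common law.
For all sufficiently large $k$ the two bounds are exactly equal.
\end{abstract}

\section{Introduction}

A fixed number of places is often filled by announcing a qualifying level
and admitting qualified candidates in order of arrival. If the level is
low, the places are gone before the best candidates appear. If it is high,
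some places must be given to whoever comes last. We ask how much the best
choice of level can lose against a prophet, who sees all the candidates
before choosing.

In our basic model there are $n$ independent observations with a common
known distribution on $[0,1]$, and the reward is the sum of $k<n$ selected
values. A threshold and a tie-breaking probability are fixed in advance.
When only as many observations remain as there are vacant places, all of
them are taken; we call this \emph{completion}. The \emph{prophet region}
is the set of pairs formed by the best expected threshold reward and the
expected reward of the prophet, as the distribution varies. It contains
every inequality between these two quantities. In a second model the
observations have different known distributions on $[0,1]$ and arrive in
uniformly random order.

For one selection and unrestricted stopping rules, the difference bounds
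are due to Hill and Kertz~\cite{HK81,HK82}, and the i.i.d.\ prophet region
to Kertz~\cite{Ke}. For randomized single thresholds with completion,
Goldenshluger, Malinovsky and Zeevi~\cite{GMZ} wrote the sharp difference
and ratio constants for $k=1$ as values of two games, which they evaluated
numerically. Kleiner~\cite{Kl} solved the difference game, and his theorem
is our starting point. Without completion, sharp ratios for $k$ selections
were studied by Jiang, Ma and Zhang~\cite{JMZ}. In the random-order, or
prophet secretary, model~\cite{EHLM}, Arnosti and Ma~\cite{AM} proved that
the sharp horizon-free ratio for a single threshold is $1-e^{-k}k^k/k!$,
whether or not the laws are identical. This implies the difference bound
$e^{-k}k^{k+1}/k!\sim\sqrt{k/(2\pi)}$. For one selection in random order,
the smallest earlier difference bound that we know of is $0.190$. It is
due to Mahdian, Mao, Sun, Wang and Wang~\cite{MMSWW}, whose rule is
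adaptive but needs no knowledge of the laws.

We determine the prophet region of the basic model for all $1\le k<n$.
The main theorem gives, for each weight $\kappa>k/n$, the largest possible
excess of $\kappa$ times the prophet's reward over the threshold reward,
together with an optimal quantile and the unique least-favorable law.
Kleiner's theorem is the case $k=\kappa=1$. Another value of $\kappa$
solves the ratio game of~\cite{GMZ} and its extension to every $k$.
In random order we find, for every $k$, the sharp difference bound $C_k$
valid at all horizons, with or without completion, and a rule that
guarantees it. For $k=1$ without completion we also find the exact
constant at each horizon. Here the difference behaves unlike the ratio.
Unequal laws are strictly worse for one selection, where
$C_1=0.1853\ldots$, whereas for all sufficiently large $k$ the constant
$C_k$ equals the limiting i.i.d.\ constant.

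The proof for a common law follows the plan of~\cite{Kl}: make the kernel
convex, balance its two branches, and mix their maximizers. What allows
the extension is that the reward of a threshold is a two-piece linear
interpolant of the prophet's reward, and that one slope of this
interpolant is a concave function of the other. In random order a
likelihood-ratio inequality for Bernoulli sums plays the same role.
The equality for large $k$ comes from a perturbation that replaces
Bernoulli mass by Poisson mass.

Section~\ref{sec:setting} derives the kernel, and
Sections~\ref{sec:convex}--\ref{sec:saddle} prove the main theorem.
The ratio constant and the region are obtained in
Section~\ref{sec:region}, and limits in Section~\ref{sec:asympt}.
Sections~\ref{sec:random} and~\ref{sec:compare} treat random order.
Section~\ref{sec:numerics} collects explicit formulas.

\section{Selection rules and the kernel}\label{sec:setting}

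Fix $1\le k<n$. A rule is specified by $\theta,\xi\in[0,1]$. An
observation is \emph{eligible} if it exceeds $\theta$, or if it equals
$\theta$ and an independent coin with success probability $\xi$ succeeds.
The rule takes eligible observations while places remain. Under
completion, once $n-k$ observations have been rejected it takes all the
rest. If $T$ is the number of eligible observations, the rule thus selects
the first $\min\{k,T\}$ eligible ones and the last $(k-T)^+$ ineligible
ones. For $k=1$ this is the class of rules in~\cite{GMZ,Kl}.

Until Section~\ref{sec:random}, completion is in force and the
observations are i.i.d.\ with distribution function $F$ on $[0,1]$.
Let $M(F)$ be the expected sum of the $k$ largest observations, and $V(F)$
the largest expected reward of a rule. Put
\[
 v_{n,k}(\kappa):=\sup_F\{\kappa M(F)-V(F)\},\qquad v_{n,k}:=v_{n,k}(1).
\]
A law attaining the supremum is \emph{least favorable} for $\kappa$.

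Both rewards are expressed through $\phi(q):=\E\min\{k,\Bin(n,q)\}$.
Differentiation gives
\[
 \phi'(q)=n\PP(\Bin(n-1,q)<k),\qquad
 \psi(q):=-\phi''(q)=n(n-1)\binom{n-2}{k-1}q^{k-1}(1-q)^{n-k-1}.
\]
Hence $\phi$ is strictly concave, with $\phi(0)=0$, $\phi(1)=k$,
$\phi'(0)=n$ and $\phi'(1)=0$. Its chords over $[0,p]$ and $[p,1]$ have
slopes
\begin{equation}\label{eq:slopes}
 A(p):=\frac{\phi(p)}p=\int_0^1\phi'(sp)\dd s,\qquad
 B(p):=\frac{k-\phi(p)}{1-p}=\int_0^1\phi'(1-s(1-p))\dd s,
\end{equation}
the integrals giving the endpoint values. The function $A$ decreases
strictly from $n$ to $k$, and $B$ decreases strictly from $k$ to $0$.
The linear interpolant of $\phi$ with knots $0,p,1$ is
\begin{equation}\label{eq:L}
 L_p(q):=\min\{A(p)q,\ k-B(p)(1-q)\}.
\end{equation}

Let $\mu_F$ be the law of $1-F(t)$ when $t$ is uniform on $[0,1)$.
Every probability measure on $[0,1]$ is the law of exactly one
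nonincreasing right-continuous function on $[0,1)$, so $F\mapsto\mu_F$ is
a bijection. Also, for any $F$, the probability
$p=1-F(\theta)+\xi(F(\theta)-F(\theta-))$ of being eligible can be given
any value in $[0,1]$.

\begin{lemma}[Interpolation formula]\label{lem:rep}
We have $M(F)=\int\phi\dd\mu_F$. A rule with eligibility probability $p$
has expected reward $V_p(F):=\int L_p\dd\mu_F$. In particular,
$V(F)=\max_pV_p(F)$.
\end{lemma}

\begin{proof}
A reward is the integral over $t$ of the number of selected values above
$t$. Put $q=1-F(t)$. For the prophet this number has mean $\phi(q)$.

Let $0<p<1$. The positions chosen by the rule depend only on which
observations are eligible. On average $\phi(p)$ of the chosen observations
are eligible and $k-\phi(p)$ are not. If $t\ge\theta$, then $q\le p$.
An eligible observation exceeds $t$ with conditional probability $q/p$
and an ineligible one never does, so the mean is $A(p)q$. If $t<\theta$,
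then $q\ge p$ and the two conditional probabilities are $1$ and
$(q-p)/(1-p)$, so the mean is $k-B(p)(1-q)$. For $p\in\{0,1\}$ the chosen
positions are fixed, and the mean is $kq=L_p(q)$. Now integrate over $t$.
\end{proof}

We therefore study the game with kernel $\kappa\phi(q)-L_p(q)$, in which
the decision maker chooses $p$ and the adversary chooses a law for $q$.

\section{Convexification of the kernel}\label{sec:convex}

We use the slope $z=B(p)\in[0,k]$ as the decision variable. For $k=1$ it
is $(1-p)^{n-1}$, the coordinate of~\cite{Kl}. A related reduction for
rules without completion appears in~\cite{JMZ}.

\begin{lemma}[Concavity in the second slope]\label{lem:convex}
The ratio $r(p):=A'(p)/B'(p)$ is positive and nondecreasing on $(0,1)$.
For each $q$, the quantity $L_p(q)$ is a concave function of $z=B(p)$.
\end{lemma}

\begin{proof}
Differentiating the integrals in \eqref{eq:slopes} and dividing by
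$\psi(p)$ gives
\begin{align*}
 \frac{-A'(p)}{\psi(p)}
 &=\int_0^1s^{k}\Bigl(1+(1-s)\frac p{1-p}\Bigr)^{n-k-1}\dd s,\\
 \frac{-B'(p)}{\psi(p)}
 &=\int_0^1s^{n-k}\Bigl(1+(1-s)\frac{1-p}p\Bigr)^{k-1}\dd s.
\end{align*}
Both are positive. The first is nondecreasing in $p$ and the second is
nonincreasing, which proves the claim about $r$. Since
$\mathrm dA/\mathrm dz=r(p)$ and $p$ decreases with $z$, the slope $A$ is
concave in $z$. Thus \eqref{eq:L} is the minimum of a concave function
and an affine function of $z$.
\end{proof}

\section{Balancing the two branches}

Fix $\kappa>k/n$; Corollary~\ref{cor:ratio} will show that
$v_{n,k}(\kappa)=0$ for all smaller weights. For $z\ge0$ let
\[
 \Phi(z):=\max_{0\le q\le1}\{\kappa\phi(q)-zq\}.
\]
The maximizer $Q(z)$ is unique. It solves $\kappa\phi'(q)=z$ when
$z<\kappa n$ and equals $0$ otherwise. We have $\Phi'=-Q$, and $Q(z)<1$
for $z>0$. The two lines in \eqref{eq:L} give the branch maxima
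\begin{equation}\label{eq:UD}
 U(p):=\Phi(A(p)),\qquad D(p):=\Phi(B(p))+B(p)-k,
\end{equation}
and
\begin{equation}\label{eq:envelope}
 \max_{0\le q\le1}\{\kappa\phi(q)-L_p(q)\}=\max\{U(p),D(p)\}.
\end{equation}

\begin{lemma}[Crossing and separation]\label{lem:cross}
The function $U$ is nondecreasing, $D$ is strictly decreasing, and
\begin{equation}\label{eq:scalar}
 U(p)=D(p)
\end{equation}
has a unique root $p^*\in(0,1)$. The maximizers $a:=Q(A(p^*))$ and
$b:=Q(B(p^*))$ satisfy $0\le a<p^*<b<1$.
\end{lemma}

\begin{proof}
Monotonicity holds because $\Phi$ is nonincreasing and $\Phi(z)+z$ is
strictly increasing. At $p=0$ the continuous function $U-D$ equals
$\Phi(n)-\Phi(k)$, which is negative since $Q(k)>0$. At $p=1$ it equals
$\Phi(k)+k-\Phi(0)>0$. This gives the root.

Write $A,B$ for the slopes at $p^*$. Then $A>B>0$, so $b<1$. From
\[
 \kappa\phi(a)-Aa=U(p^*)=D(p^*)\ge\kappa\phi(a)-k+B(1-a)
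\]
we get $Aa\le k-B(1-a)$. The two lines meet at $p^*$, so $a\le p^*$.
In the same way $b\ge p^*$. If either were an equality, the interior
point $p^*$ would maximize both branches. This would give
$A=\kappa\phi'(p^*)=B$, which is false.
\end{proof}

\section{The finite-horizon saddle point}\label{sec:saddle}

The adversary mixes $a$ and $b$ so that $p^*$ becomes a stationary point
of the reward. The required weight on $a$ is
\[
 \rho:=\frac{1-b}{1-b+a\,r(p^*)}.
\]
Let $F_\kappa^*$ put masses $1-b$, $b-a$ and $a$ at the points $0$,
$1-\rho$ and $1$. Then $\mu_{F_\kappa^*}=\rho\delta_a+(1-\rho)\delta_b$.

\begin{theorem}[Exact solution for every capacity and weight]\label{thm:main}
Consider i.i.d.\ observations on $[0,1]$ and rules with completion. For
all $1\le k<n$ and $\kappa>k/n$,
\[
 v_{n,k}(\kappa)=U(p^*)=D(p^*),
\]
where $p^*$ is the root of \eqref{eq:scalar}. The eligibility probability
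$p^*$ guarantees $\kappa M(F)-V_{p^*}(F)\le v_{n,k}(\kappa)$ for every $F$,
and $F_\kappa^*$ is the unique least-favorable law. It has exactly three
atoms if $v_{n,k}(\kappa)>0$, as is the case for $\kappa=1$, and is the
point mass at $0$ otherwise.
\end{theorem}

\begin{proof}
Put $v=U(p^*)$. By \eqref{eq:envelope},
\begin{equation}\label{eq:upper}
 \kappa\phi(q)-L_{p^*}(q)\le v,
 \quad\text{with equality exactly for }q\in\{a,b\}.
\end{equation}
Lemma~\ref{lem:rep} gives $\kappa M(F)-V_{p^*}(F)\le v$ for all $F$, with
equality for $F_\kappa^*$.

Suppose that $\mu_F=w\delta_a+(1-w)\delta_b$. Since $a<p^*<b$, for $p$
near $p^*$ we have
\[
 V_p(F)=waA(p)+(1-w)\{k-(1-b)B(p)\}.
\]
The derivative with respect to $z=B(p)$ at $p^*$ is
$wa\,r(p^*)-(1-w)(1-b)$, which vanishes if and only if $w=\rho$.
By Lemma~\ref{lem:convex}, $V_p(F)$ is concave in $z$. Hence $p^*$
maximizes $V_p(F)$ if and only if $w=\rho$. In particular
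$\kappa M(F_\kappa^*)-V(F_\kappa^*)=v$, and $v_{n,k}(\kappa)=v$.

If $F$ is least favorable, then
$v=\kappa M(F)-V(F)\le\kappa M(F)-V_{p^*}(F)\le v$. So $p^*$ is optimal
for $F$, and $\mu_F$ is carried by $\{a,b\}$ by \eqref{eq:upper}. The
previous paragraph forces $F=F_\kappa^*$.

Finally, $v>0$ is equivalent to $A(p^*)<\kappa n$, and thus to $a>0$.
This holds for $\kappa=1$. If $a>0$, then $0<\rho<1$ and the three atoms
are distinct. If $a=0$, then $\rho=1$ and all the mass is at $0$.
\end{proof}

Since $U$ and $D$ are monotone in opposite directions, the theorem gives
\begin{equation}\label{eq:bracket}
 \min\{U(p),D(p)\}\le v_{n,k}(\kappa)\le\max\{U(p),D(p)\}
 \qquad(0\le p\le1).
\end{equation}

\section{The sharp ratio and the prophet region}\label{sec:region}

The sharp ratio is the largest weight at which the value of the game is
zero. At that weight $A(p^*)=\kappa n$, so $\kappa$ can be eliminated from
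the crossing equation.

\begin{corollary}[Exact ratio constant]\label{cor:ratio}
For $1\le k<n$ the equation
\begin{equation}\label{eq:ratio}
 \max_{0\le q\le1}\Bigl\{\frac{A(p)}n\phi(q)+B(p)(1-q)\Bigr\}=k
\end{equation}
has a unique root $p_0\in(0,1)$, and
\[
 \inf_{F:\,M(F)>0}\frac{V(F)}{M(F)}=\kappa_0:=\frac{A(p_0)}n>\frac kn.
\]
The eligibility probability $p_0$ guarantees this ratio. The same holds
for laws on $[0,\infty)$ with finite mean and thresholds in $[0,\infty)$.
\end{corollary}

\begin{proof}
The left side of \eqref{eq:ratio} is continuous. It is strictly
decreasing, because $A$ and $B$ are, and $\phi(q)$ and $1-q$ never vanish
together. It exceeds $k$ at $p=0$ by strict concavity, and equals
$k^2/n<k$ at $p=1$. This gives $p_0$.

For $\kappa=\kappa_0$ we have $U(p_0)=D(p_0)=0$, so
$\kappa_0\phi\le L_{p_0}$. Integrating over reward levels proves the
guarantee, also on $[0,\infty)$. Now let $\kappa>\kappa_0$. Then
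$U(p_0)>0$ because $A(p_0)<\kappa n$. Also $D(p_0)>0$, because the
maximizer $b$ belonging to $\kappa_0$ has $\phi(b)>0$. By
\eqref{eq:bracket}, some law on $[0,1]$ has $V<\kappa M$.
\end{proof}

Letting the weight vary recovers the whole region by conjugate duality,
the device used in~\cite{Ke} for unrestricted rules.

\begin{theorem}[Prophet region]\label{thm:region}
In the setting of Theorem~\ref{thm:main}, put
$\Lambda(y):=\sup_{\kappa>k/n}\{\kappa y-v_{n,k}(\kappa)\}$. Then
\[
 \{(V(F),M(F)):F\text{ a law on }[0,1]\}
 =\{(x,y):0\le y\le k,\ \Lambda(y)\le x\le y\}.
\]
For $0<y<k$, exactly one law gives the point $(\Lambda(y),y)$. It is the
three-point law $F_\kappa^*$ for some $\kappa>\kappa_0$.
\end{theorem}

\begin{proof}
Identify $F$ with $\mu_F$. On the weakly compact convex set of probability
measures on $[0,1]$, the functional $M$ is continuous and affine.
The functional $V$ is convex, and it is continuous because $L_p(q)$ is
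jointly continuous. Therefore $\Lambda_0(y):=\min\{V:M=y\}$ is convex and
lower semicontinuous on $[0,k]$, with $\Lambda_0(0)=0$ and
$\Lambda_0\ge\Lambda$.

Let $\kappa$ be a subgradient of $\Lambda_0$ at $y\in(0,k)$. Then
$\kappa\ge\Lambda_0(y)/y\ge\kappa_0$. Any law attaining $\Lambda_0(y)$
maximizes $\kappa M-V$, so it equals $F_\kappa^*$, and
$\Lambda_0(y)=\kappa y-v_{n,k}(\kappa)\le\Lambda(y)$. Since $y>0$, this
law is not the point mass at $0$, so $v_{n,k}(\kappa)>0$ and
$\kappa>\kappa_0$. The identity $\Lambda_0=\Lambda$ extends to the
endpoints, as finite lower semicontinuous convex functions on $[0,k]$ are
continuous.

Finally, the set $\{M=y\}$ is convex and contains the measure $\delta_q$
with $\phi(q)=y$, for which $V=L_q(q)=y$. Since $V\le M$ and $V$ is
continuous, its range on this set is $[\Lambda(y),y]$.
\end{proof}

\section{Large-horizon asymptotics}\label{sec:asympt}

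From now on $\kappa=1$. By concavity of $\phi$, the maxima defining $U(p)$
and $D(p)$ may then be restricted to $q\le p$ and $q\ge p$, respectively.
For fixed $k$ the relevant scale is $p=s/n$. For $s>0$ put
$\phi_\infty(s):=\E\min\{k,\Poi(s)\}$ and
\[
 U_\infty(s):=\max_{0\le t\le s}
 \Bigl\{\phi_\infty(t)-\frac ts\phi_\infty(s)\Bigr\},\qquad
 D_\infty(s):=k-\phi_\infty(s).
\]
Both functions are continuous. The first increases from $0$ to $k$ and the
second decreases strictly from $k$ to $0$. Let $c_k$ be their common value
at the crossing.

\begin{proposition}[Limits of the difference constant]\label{prop:asympt}
For fixed $k$, $v_{n,k}\to c_k$ as $n\to\infty$. Moreover,
\[
 v_{n,k}\sim\sqrt{\frac{k(n-k)}{2\pi n}}\quad\text{as }\min\{k,n-k\}\to\infty,
 \qquad c_k\sim\sqrt{\frac k{2\pi}}\quad\text{as }k\to\infty.
\]
\end{proposition}

\begin{proof}
Fix $k$ and $s$. Since $\phi(t/n)\to\phi_\infty(t)$ uniformly on $[0,s]$,
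we have $U(s/n)\to U_\infty(s)$ and $B(s/n)\to D_\infty(s)$. Always
$D\le B$, and the choice $q=n^{-1/2}$ shows that $D(s/n)\ge B(s/n)-o(1)$.
Taking $s$ at the limiting crossing in \eqref{eq:bracket} proves the first
claim.

Next take $p=k/n$ and $\sigma^2=k(n-k)/n$, which lies between
$\frac12\min\{k,n-k\}$ and $\min\{k,n-k\}$. By the central limit theorem
and uniform integrability, $\delta:=k-\phi(p)\sim\sigma/\sqrt{2\pi}$.
With $S\sim\Bin(n,q)$, the two branches of the kernel are
\[
 \delta\,\frac qp-\E(S-k)^+\quad(q\le p),\qquad
 \delta\,\frac{1-q}{1-p}-\E(k-S)^+\quad(q\ge p).
\]
Both are at most $\delta$. Choose $q=p-\sigma^{3/2}/n$ in the first and
$q=p+\sigma^{3/2}/n$ in the second. The fractions tend to $1$. The
inequality $(x-c)^+\le x^2/(4c)$, valid for $c>0$, bounds each subtracted
expectation by $\operatorname{Var}S/(4\sigma^{3/2})=O(\sigma^{1/2})$.
Thus $U(p)\sim D(p)\sim\delta$, and \eqref{eq:bracket} applies. For the
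last claim, choose for each $k$ some $n\ge k^2+1$ with
$|v_{n,k}-c_k|\le1$.
\end{proof}

\section{Different distributions in random order}\label{sec:random}

Now let $X_1,\dots,X_n$ be independent with arbitrary known laws on
$[0,1]$, and present them in a uniformly random order independent of their
values. The \emph{regret} of a rule is the prophet's expected reward minus
its own. Let $w_{n,k}$ be the supremum, over all such laws, of the
infimum of the regret over rules $(\theta,\xi)$ with completion. Let
$w^\circ_{n,k}$ be the same quantity without completion, so that vacant
places earn zero. Clearly $v_{n,k}\le w_{n,k}\le w^\circ_{n,k}$.

Given the values and the coins, the selected eligible observations form a
uniformly random subset of size $\min\{k,T\}$ of the eligible ones. If $i$
eligible values lie above some level and $j$ do not, the mean number of
the former that are selected is
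\[
 \omega(i,j):=\min\Bigl\{i,\frac{ki}{i+j}\Bigr\},\qquad\omega(0,0):=0.
\]
For independent nonnegative integer-valued variables $H$ and $N$, define
\[
 R^+(H,N):=\E[\min\{k,H\}-\omega(H,N)],\qquad R^-(H,N):=\E(k-H-N)^+,
\]
and $R:=\min\{R^+,R^-\}$. These two losses replace the two branches.
Both integrands lie in $[0,k]$, and the first is positive exactly when
$H,N\ge1$ and $H+N>k$.

A \emph{Bernoulli sum of length $m$} is a sum of $m\ge0$ independent
Bernoulli variables with arbitrary means in $[0,1]$. Let $W_{n,k}$ be the
maximum of $R(H,N)$ over independent Bernoulli sums of total length $n$.
It is nondecreasing in $n$, vanishes for $n\le k$, and lies in $(0,k)$ for
$n>k$.

We first compare the effects of increasing $N$ on the two losses. Fix a
Bernoulli sum $H$, let $\pi_u=\PP(H=u)$ for $u\in\mathbb Z$, and for
$j\ge0$ put
\begin{align*}
 \alpha_j&:=R^+(H,j+1)-R^+(H,j)
   =k\sum_{s\ge k}\frac{(s-j)\pi_{s-j}}{s(s+1)},\\
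 \beta_j&:=R^-(H,j)-R^-(H,j+1)=\sum_{l<k}\pi_{l-j}.
\end{align*}
For variables with probability functions $(y_i)_{i\ge0}$ and
$(z_i)_{i\ge0}$, write $Y\preceq Z$ if $y_iz_j\ge y_jz_i$ whenever $i<j$.
This is the likelihood-ratio order.

\begin{lemma}[Monotone trade-off]\label{lem:lr}
If $Y\preceq Z$, then
$\E\alpha_Y\,\E\beta_Z\le\E\alpha_Z\,\E\beta_Y$.
\end{lemma}

\begin{proof}
The right side minus the left side equals
$\sum_{i<j}(\alpha_j\beta_i-\alpha_i\beta_j)(y_iz_j-y_jz_i)$.
It is therefore enough to prove, for $i<j$ and $l<s$, that
\begin{equation}\label{eq:termwise}
 (s-i)\pi_{s-i}\pi_{l-j}\le(s-j)\pi_{s-j}\pi_{l-i}.
\end{equation}
The support of $H$ is an interval of integers, and its generating
polynomial has only real zeros. By Newton's inequalities,
$u\pi_u^2\ge(u+1)\pi_{u-1}\pi_{u+1}$ for $u\ge1$. That is,
$\gamma_u:=(u+1)\pi_{u+1}/\pi_u$ is nonincreasing on the support.

Put $u=s-j$, $v=l-j$ and $e=j-i$. If the left side of \eqref{eq:termwise}
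is zero, there is nothing to prove. Otherwise $0\le v<u$, all integers
from $v$ to $u+e$ lie in the support, and
\[
 \frac{(u+e)\pi_{u+e}}{u\pi_u}
 =\prod_{c=0}^{e-1}\frac{\gamma_{u+c}}{u+c}
 \le\prod_{c=0}^{e-1}\frac{\gamma_{v+c}}{v+c+1}
 =\frac{\pi_{v+e}}{\pi_v}.
\]
This is \eqref{eq:termwise}.
\end{proof}

It follows that $N$ may be taken binomial. The corresponding statement for
the ratio problem, which involves no second sum $H$, is Lemma~2
of~\cite{AM}.

\begin{lemma}[Equalization]\label{lem:equal}
Let $H,N$ be independent Bernoulli sums, with $H\not\equiv0$ and $N$ of
length $m$. There is $p\in[0,1]$ such that replacing $N$ by $\Bin(m,p)$
decreases neither $R^+$ nor $R^-$.
\end{lemma}

\begin{proof}
The vectors of means for $N$ that decrease neither loss form a nonempty
compact set. Choose one whose largest coordinate is as small as possible
and, subject to that, occurs as rarely as possible. Suppose that $p_2$ is
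a largest coordinate and that $p_1<p_2$. Replace both by a number $p$ with
\[
 \sqrt{p_1p_2}<p<1-\sqrt{(1-p_1)(1-p_2)}.
\]
This interval is nonempty, and $p<p_2$. For the two summands concerned,
the probability of at least one success falls by
$\delta_1=(1-p)^2-(1-p_1)(1-p_2)>0$. The probability of two successes
rises by $\delta_2=p^2-p_1p_2>0$. As $p$ varies, $\delta_2/\delta_1$ takes
every positive value.

Let $N_0$ be the sum of the other summands, and put
$\alpha^{(i)}=\E\alpha_{N_0+i}$ and $\beta^{(i)}=\E\beta_{N_0+i}$.
The changes in $R^+$ and $R^-$ are
\[
 \alpha^{(1)}\delta_2-\alpha^{(0)}\delta_1
 \qquad\text{and}\qquad
 \beta^{(0)}\delta_1-\beta^{(1)}\delta_2.
\]
Since $H\not\equiv0$, we have $\alpha_j+\beta_j>0$ for every $j$. We can
thus choose $p$ so that
$(\delta_1,\delta_2)=c\,(\alpha^{(1)}+\beta^{(1)},\,\alpha^{(0)}+\beta^{(0)})$
with $c>0$. Both changes then equal
$c\,(\alpha^{(1)}\beta^{(0)}-\alpha^{(0)}\beta^{(1)})$.
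The law of $N_0$ is log-concave, so $N_0\preceq N_0+1$, and this number is
nonnegative by Lemma~\ref{lem:lr}. This contradicts the choice of the
vector. Hence its coordinates are equal.
\end{proof}

To simplify $H$ we use a theorem of Arnosti and Ma~\cite[Theorem~4]{AM},
which extends one of Hoeffding~\cite{Ho}. For any real functions $f,g$ on
the nonnegative integers, consider minimizing $\E f(H)$ over Bernoulli
sums of given length with a prescribed feasible value of $\E g(H)$.
Some minimizer has all its means in $\{0,a,1\}$, for a single $a\in(0,1)$.
Accordingly, define
\begin{equation}\label{eq:Ck}
 C_k:=\sup R\bigl(\ell+\Bin(h,a),\,\Poi(\lambda)\bigr),
\end{equation}
where $\ell,h\ge0$ are integers, $a\in[0,1]$ and $\lambda\ge0$. The rule
in the next theorem is calibrated by the expected number of places left
vacant by eligible observations. This way of setting a threshold is
from~\cite{AM}, which builds on~\cite{CDL}; our target value is different.

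\begin{theorem}[Sharp bound in random order]\label{thm:random}
For independent observations on $[0,1]$ in uniformly random order, and
$1\le k<n$,
\begin{equation}\label{eq:sandwich}
 W_{n-k+1,k}\le w^\circ_{n,k}\le W_{n,k}\le C_k.
\end{equation}
For any laws there is a rule with $\E(k-T)^+=W_{n,k}$, and every such rule
has regret at most $W_{n,k}$, with or without completion. The bound $C_k$
is sharp under both conventions:
\[
 \lim_{n\to\infty}w_{n,k}=\lim_{n\to\infty}w^\circ_{n,k}=C_k.
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} Write $W=W_{n,k}$ and $e(\theta,\xi)=\E(k-T)^+$.
This function is continuous in $\xi$. The function $e(\cdot,0)$ is
nondecreasing and right-continuous, with left limits $e(\cdot,1)$.
As $e(0,1)=0$ and $e(1,0)=k$, the value $W$ is attained. Fix a rule
attaining it. Completion only adds reward, so we omit it. We show that at
each level $t$ the prophet selects, on average, at most $W$ more values
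above $t$ than the rule does.

If $t<\theta$, the rule selects $\min\{k,T\}$ such values and the prophet
at most $k$, so the claim holds. Let $t\ge\theta$. Write $p_i$ for the
probability that $X_i$ is eligible, $T_{-i}$ for the number of other
eligible observations, and $q_i=\PP(X_i>t)\le p_i$. With independent
Bernoulli variables $I_i$ of means $q_i$, the gap is
\[
 \E\min\Bigl\{k,\sum_iI_i\Bigr\}
 -\sum_iq_i\,\E\min\Bigl\{1,\frac k{1+T_{-i}}\Bigr\}.
\]
For fixed $p_1,\dots,p_n$ this is affine in each $q_i$, so its maximum over
$\prod_i[0,p_i]$ occurs at a vertex. There it equals $R^+(H,N)$, where $H$
counts the eligible observations with $q_i=p_i$ and $N$ counts the other
eligible ones. This pair has $R^-(H,N)=W\in(0,k)$. If $R^+(H,N)>W$,
multiply all the means by $1-\varepsilon$. For small $\varepsilon>0$ this
raises $R^-$ strictly and keeps $R^+$ above $W$, contrary to the
definition of $W$. The claim follows, and integration over $t$ bounds the
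regret by $W$.

\emph{Lower bound.} We may assume that $W':=W_{n-k+1,k}>0$. Take a
maximizing pair $(H,N)$. Since $R^+>0$, we have $H\not\equiv0$ and $N$ has
positive length. Append $k-1$ zero summands to $N$ and apply
Lemma~\ref{lem:equal}. We obtain a pair $(H,\Bin(m,\hat p))$ of total
length $n$, with $m\ge k$ and $R\ge W'$. Put
\[
 \bar\alpha(p)=\E\alpha_{\Bin(m-1,p)},\qquad
 \bar\beta(p)=\E\beta_{\Bin(m-1,p)},\qquad
 d=\frac{\bar\alpha(\hat p)}{\bar\alpha(\hat p)+\bar\beta(\hat p)}.
\]
Positivity of $R^+$ implies $\bar\alpha(\hat p)>0$, and positivity of
$R^-$ implies $\bar\beta(\hat p)>0$. Thus $0<d<1$.

Take as observations the summands of $H$ and $m$ constants equal to $d$.
Since $m\ge k$, the prophet earns $dk+(1-d)\E\min\{k,H\}$. Without
completion, a threshold above $d$ is no better than the rule $(d,0)$, and
a threshold below $d$ is no better than $(d,1)$. The rule $(d,p)$ has
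regret
\[
 (1-d)R^+(H,\Bin(m,p))+dR^-(H,\Bin(m,p)).
\]
Its derivative in $p$ is a positive multiple of
$\bar\alpha(p)\bar\beta(\hat p)-\bar\alpha(\hat p)\bar\beta(p)$.
Binomial laws increase with $p$ in the order $\preceq$. By
Lemma~\ref{lem:lr}, the derivative is nonpositive for $p<\hat p$ and
nonnegative for $p>\hat p$. The smallest regret is therefore attained at
$\hat p$, and it is at least $W'$.

\emph{Identification of the limit.} Approximating a Poisson law by
binomial laws gives $C_k\le\sup_nW_{n,k}$. Conversely, take a maximizing
pair for $W_{n,k}$, with $n>k$. By the theorem of Arnosti and Ma, $H$ can
be replaced by some $\ell+\Bin(h,a)$ without changing $R^-$ or decreasing
$R^+$. Append zeros to $N$ and equalize. For every large $m$ this gives
$p_m$ with $R(H,\Bin(m,p_m))\ge W_{n,k}$. The sequence $mp_m$ is bounded,
since $R^-$ stays away from zero. A subsequential Poisson limit gives
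$C_k\ge W_{n,k}$. Thus $W_{n,k}\uparrow C_k$. This completes
\eqref{eq:sandwich} and shows that $w^\circ_{n,k}\to C_k$.

\emph{Completion.} Add $n-n_0$ observations equal to zero to any instance
with $n_0>k$ observations. The prophet's reward is unchanged, and the
reward of a rule from eligible observations does not increase. An
ineligible observation can be selected only in the last $k$ positions,
which contain on average $kn_0/n$ of the original observations. Hence
$w_{n,k}\ge w^\circ_{n_0,k}-kn_0/n$. Let $n\to\infty$ and then
$n_0\to\infty$.
\end{proof}

For $k=1$ the bounds on $w^\circ_{n,k}$ in \eqref{eq:sandwich} coincide,
and the optimization reduces to one variable. Write
$m_n(x):=\frac1n\sum_{j=0}^{n-1}x^j$.

\begin{corollary}[One selection in random order]\label{cor:one}
For every $n\ge2$, the sharp constant without completion is
\[
 w^\circ_{n,1}=\max_{0<x<1}
 \Bigl(\frac1{x^{n-1}}+\frac1{1-m_n(x)}\Bigr)^{-1}.
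\]
It is attained by one Bernoulli observation and $n-1$ equal constants.
With or without completion, the sharp horizon-free constant is
\begin{equation}\label{eq:C1}
 C_1=\max_{\lambda>0}
 \Bigl(e^\lambda+\frac\lambda{\lambda-1+e^{-\lambda}}\Bigr)^{-1}
 =0.1853\ldots.
\end{equation}
\end{corollary}

\begin{proof}
For $k=1$ the integrand of $R^+$ is $N/(H+N)$ when $H\ge1$, and zero
otherwise. Replacing $H$ by $\min\{1,H\}$ therefore preserves $R^-$ and
does not decrease $R^+$. So we may take $H$ to be Bernoulli with mean $a$,
and then
\[
 R=\min\Bigl\{a\,\E\frac N{N+1},\ (1-a)\PP(N=0)\Bigr\}.
\]
For $u,v>0$ the maximum over $a$ of $\min\{au,(1-a)v\}$ is
$(u^{-1}+v^{-1})^{-1}$. In $W_{n,1}$, Lemma~\ref{lem:equal} lets us take
$N\sim\Bin(n-1,1-x)$, for which $\PP(N=0)=x^{n-1}$ and
$\E(N+1)^{-1}=m_n(x)$. In \eqref{eq:Ck} these two quantities are
$e^{-\lambda}$ and $(1-e^{-\lambda})/\lambda$. The extremal instance is the
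one constructed in the proof of Theorem~\ref{thm:random}.
\end{proof}

\section{When identical distributions are least favorable}\label{sec:compare}

Since $v_{n,k}\le C_k$ for all $n$, we have $c_k\le C_k$. If $H$ and $N$
are Poisson with means $t$ and $s-t$, then $\E[H\mid H+N]=(t/s)(H+N)$.
Hence $R^+=\phi_\infty(t)-(t/s)\phi_\infty(s)$ and $R^-=D_\infty(s)$, so
\begin{equation}\label{eq:poisson}
 R(H,N)\le c_k\qquad\text{whenever $H$ and $N$ are both Poisson.}
\end{equation}
The question is thus whether the adversary gains from a Bernoulli summand
in $H$.

We use the following normal approximation. Let $S$ range over sums of
finitely many independent Bernoulli and Poisson variables, with
$\sigma^2=\operatorname{Var}S\to\infty$. Then $(S-\E S)/\sigma$ is
asymptotically standard normal, and
\begin{equation}\label{eq:llt}
 \sup_{j\in\mathbb Z}\Bigl|\sigma\PP(S=j)
 -\frac1{\sqrt{2\pi}}e^{-(j-\E S)^2/(2\sigma^2)}\Bigr|\longrightarrow0.
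\end{equation}
The local statement follows from the central limit theorem by Fourier
inversion and dominated convergence, since
$|\E e^{\mathrm iuS}|\le\exp(-2\sigma^2\sin^2(u/2))$.

\begin{theorem}[Comparison of the two models]\label{thm:compare}
We have $C_1>c_1$. There is an integer $k_0$ such that $C_k=c_k$ for every
$k\ge k_0$.
\end{theorem}

\begin{proof}
By~\cite{Kl}, $c_1=\lim_nv_{n,1}=0.1736\ldots$. Taking $\lambda=1$ in
\eqref{eq:C1} gives $C_1\ge1/(2e)>0.18$.

Suppose that $C_k>c_k$ for infinitely many $k$. For each such $k$,
consider independent
\[
 H=I_1+\dots+I_h+\Poi(t),\qquad N\sim\Poi(\lambda),
\]
where all summands are independent and $I_i$ is Bernoulli with mean $a_i$.
By \eqref{eq:Ck}, we can fix $h$ so that $R(H,N)>c_k$ for some values of
the parameters. Maximize $R$ over
$(a_1,\dots,a_h,t,\lambda)\in[0,1]^h\times[0,\infty)^2$. The maximum is
attained, because $R$ is continuous and $R^-\to0$ uniformly as
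$t+\lambda\to\infty$. Let $(H,N)$ be a maximizer. By \eqref{eq:poisson}
some $a_i$ is positive, say $a_1$. Put $T=H+N$, $H'=H-I_1$ and
$T'=H'+N$. We shall increase both losses when $k$ is large.

\emph{The perturbation.} Replace $a_1$ by $a_1-\varepsilon$ and $t$ by
$t+\varepsilon$. Let $\Delta$ denote the forward difference in the first
argument. For bounded $g$, the derivative of $\E g(H,N)$ at
$\varepsilon=0$ is
\[
 \E\Delta g(H,N)-\E\Delta g(H',N)=a_1\E\Delta^2g(H',N).
\]
The second difference of $(k-i-j)^+$ is $\mathbf 1\{i+j=k-1\}$, and that
of $\min\{k,i\}$ is $-\mathbf 1\{i=k-1\}$. The function $\omega(i,j)$ is
concave in $i$, and $\Delta^2\omega(i,j)=-1+j/(k+1)$ when $i+j=k-1$.
Using the Poisson identity $\E[Nf(N)]=\lambda\E f(N+1)$, we obtain
\begin{align}
 \frac1{a_1}\frac{\mathrm dR^-}{\mathrm d\varepsilon}
 &=\PP(T'=k-1),\label{eq:dminus}\\
 \frac1{a_1}\frac{\mathrm dR^+}{\mathrm d\varepsilon}
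 &\ge\PP(T'=k-1)-\frac\lambda{k+1}\PP(T'=k-2)-\PP(H'=k-1).\label{eq:dplus}
\end{align}

\emph{The law of $T$.} For $T\ge1$ we have
$\omega(H,N)=H-H(T-k)^+/T$. The same Poisson identity gives
\begin{equation}\label{eq:identity}
 R^+=\E(T-k)^+-\E(H-k)^+-\lambda\,\E\Bigl(1-\frac k{T+1}\Bigr)^+.
\end{equation}
So $u:=\E(T-k)^+$ and $u':=\E(k-T)^+$ both exceed $c_k$. Also
$u-u'=\E T-k$, and
\[
 4c_k\max\{c_k,|\E T-k|\}\le4uu'
 =(\E|T-k|)^2-(\E T-k)^2\le\operatorname{Var}T\le\E T.
\]
Since $c_k\sim\sqrt{k/(2\pi)}$, it follows that $\E T=k+O(\sqrt k)$.
Along a subsequence, $(\E T-k)/\sqrt k\to\eta$ and
$\operatorname{Var}T/k\to\tau^2$ with $0<\tau\le1$. Let $Z$ be standard
normal. The central limit theorem and uniform integrability give
\[
 \frac1{\sqrt{2\pi}}\le\lim\frac{\min\{u,u'\}}{\sqrt k}
 =\E(\tau Z-|\eta|)^+.
\]
This forces $\eta=0$ and $\tau=1$. Consequently $u\sim c_k$, and by
\eqref{eq:llt} both $\PP(T'=k-1)$ and $\PP(T'=k-2)$ are asymptotic to
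$(2\pi k)^{-1/2}$.

\emph{The law of $H$.} The two terms subtracted in \eqref{eq:identity}
have sum at most $u-c_k=o(\sqrt k)$. Since $\PP(T\ge k+\sqrt k)$ has a
positive limit, the coefficient of $\lambda$ is at least a positive
constant times $k^{-1/2}$. Hence $\lambda=o(k)$, and
$\operatorname{Var}H=\operatorname{Var}T-\lambda\sim k$. Moreover
$(k-\E H)/\sqrt k\to+\infty$. Otherwise the central limit theorem would
keep $\PP(H\ge k+\sqrt k)$ away from zero along a further subsequence,
contrary to $\E(H-k)^+=o(\sqrt k)$. Now \eqref{eq:llt} gives
$\PP(H'=k-1)=o(k^{-1/2})$.

The right sides of \eqref{eq:dminus} and \eqref{eq:dplus} are therefore
both asymptotic to $(2\pi k)^{-1/2}$. For a large $k$ in the subsequence,
a small $\varepsilon>0$ increases $R^+$ and $R^-$ together. This
contradicts maximality.
\end{proof}

\section{Explicit formulas and computation}\label{sec:numerics}

Equations \eqref{eq:scalar} and \eqref{eq:ratio} are monotone and can be
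solved by bisection. The inner maximizer $Q(z)$ is a quantile of the beta
distribution with parameters $k$ and $n-k$, whose survival function is
$\phi'/n$.

For $k=1$ everything is elementary. With $x=1-p$ we have $A=nm_n(x)$ and
$B=x^{n-1}$, and \eqref{eq:UD} becomes
\[
 U=\kappa-m_n(x)\Bigl[n-(n-1)\Bigl(\frac{m_n(x)}\kappa\Bigr)^{1/(n-1)}\Bigr],
 \qquad
 D=\kappa-1+\frac{(1-1/n)\,x^n}{(n\kappa)^{1/(n-1)}}.
\]
The first formula holds when $m_n(x)\le\kappa$; otherwise $U=0$.
Setting $\kappa=1$ gives the equation of~\cite{Kl}. The value of the ratio
game of~\cite{GMZ} is $\kappa_0=m_n(x)$, where $x\in(0,1)$ is the root of
\[
 (1-m_n(x))\,(nm_n(x))^{1/(n-1)}=(1-1/n)\,x^n.
\]
For two observations these formulas give
\[
 \kappa_0=\frac{2+\sqrt2}4,\qquad
 v_{2,1}(\kappa)=\kappa-1+\frac1{16\kappa(2\kappa-1)^2}
 \quad(\kappa\ge\kappa_0),\qquad w^\circ_{2,1}=\frac{3-2\sqrt2}{1}\,.
\]
The last value comes from Corollary~\ref{cor:one}, since the minimum of
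$1/x+2/(1-x)$ is $(1+\sqrt2)^2$. The expression inverted in \eqref{eq:C1}
is convex in $\lambda$. Its minimum is about $5.3952$, near
$\lambda=0.895$.

\section{Discussion}

For a common law on $[0,1]$, the comparison between a single threshold
with completion and the prophet is now determined for every horizon and
capacity. The difference constant and the ratio constant correspond to two
supporting lines of one convex region, whose extremal boundary is traced
by three-point laws.

In random order the cost of unequal laws depends on the capacity. With
one place, the adversary does best by concentrating the chance of a high
value in a single observation. With many places, spreading that chance
over many observations increases both losses at any candidate maximizer,
and the limiting i.i.d.\ constant remains valid.

Two questions are left open. The proof of Theorem~\ref{thm:compare} gives
no explicit $k_0$, so it does not decide whether $C_k=c_k$ for a specified
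$k\ge2$. At a fixed horizon in random order, we have the exact constant
only for one selection without completion. In the other cases we have
proved finite-horizon bounds and the exact horizon-free constant.

\end{document}
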